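# Exact small-noise limits of radar tracking in clutter with geometry-dependent measurement uncertainty and optimal trajectory control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Radar trajectories are often chosen by minimizing a posterior Cramér-Rao lower bound (PCRLB). We determine what the best controller and tracker actually achieve when detection probability and measurement covariance depend on the target-to-radar geometry. We treat one planar nearly constant velocity target, Poisson clutter on a bounded measurement region, and a smooth, observable sensor with path loss. Both transmitter and receiver are steered without a speed limit. The scan rate is $n$, the process noise intensity is proportional to $1/n$, and $n\to\infty$. We prove that the optimal track lifetime is $e^{n\kappa+o(n)}$, where $\kappa$ is the value of a variational problem built from the Hellinger transform of one scan. A controller with bounded accelerations approaches this exponent, and beyond it every controller loses the target permanently with probability tending to one. The optimal mean square error at time $e^{n\theta}$ has three regimes. It is asymptotic to the optimized PCRLB for $0<\theta<\kappa/4$, equals $e^{n(4\theta-\kappa)+o(n)}$ for $\kappa/4\le\theta\le\kappa$, and is asymptotic to the error without measurements for $\theta>\kappa$.

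## I. Introduction

The PCRLB [2] is the standard benchmark for the mean square error (MSE) of a tracker, and it has long been available for tracking in clutter [3], [4]. Shi *et al.* [1] emphasized that the target measurement uncertainty (TMU), meaning the detection probability and the error covariance, varies with the target-to-radar (T2R) geometry. They included this dependence in the Fisher information and steered a bistatic receiver by minimizing the resulting bound. A PCRLB under general feedback policies is used as an outer bound in [5].

These works leave open what trajectory control can achieve. With geometry-dependent TMU, an estimation error puts the radar in the wrong place, which weakens the measurements needed to correct that error. Clutter can also draw the radar along a false track. Fisher information compares only neighboring states and does not measure these risks.

Track loss has been analyzed approximately for particular filters [6], [7], and trackability has been assessed by comparing target and clutter statistics [8]. Phase transitions of Bayesian tracking are studied in [9], [10] for spatially uniform sensors without control. Distance-dependent noise under a prescribed feedback law is treated in [11]. Error exponents for controlled sensing are studied in [12] for finitely many static hypotheses. To our knowledge, neither the optimal lifetime exponent nor the long-horizon optimal MSE was known for a steered sensor with path loss.

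We obtain both in the small-noise limit, under Assumptions 1–3 below and with both platforms steerable. The contributions are as follows.

- We define an *escape exponent* $\kappa$ and prove that every causal controller loses the target permanently by time $e^{n(\kappa+\epsilon)}$, with probability tending to one.
- We construct a controller with bounded accelerations whose loss probability per unit time is at most $e^{-n(\kappa-\epsilon)}$. The two exponents match at every fixed clutter density and transmit power.
- We determine the optimal MSE at every exponential horizon. The optimized PCRLB is attained before the horizon $e^{n\kappa/4}$ and is exponentially too small after it.

Several ingredients come from other fields. The Hellinger transform governs the exclusion of one of several hypotheses [14]. Small-noise limits of partially observed control lead to games [13]. The messages in our variational problem are the splitting device of games with incomplete information [15], [16]. The controller is a regularized form of Blackwell's approachability strategy [17], and the converse uses a marking argument in the style of [18].

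Section II gives the model. Section III states the results and derives the converse. Section IV constructs the controller. Sections V and VI give a discussion and the conclusion.

## II. Tracking with geometry-dependent measurement uncertainty

### A. Bistatic radar model

The target state $x_t=(p_t,v_t)\in\mathbb R^4$ obeys

$$dp_t=v_t\,dt,\qquad dv_t=\sqrt{q/n}\;dw_t,\qquad x_0=0, \tag{1}$$

where $w$ is a planar Brownian motion and $q>0$. Write $F_t(p,v)=(p+tv,v)$ for free motion. Each coordinate of $p_t$ has variance $\sigma^2(t)=qt^3/(3n)$.

Scans occur at times $t_k=k/n$. A *geometry* $u=(x_T,x_R)\in\mathbb R^8$ lists the transmitter and receiver states, whose initial values are fixed. We write $u+y=(x_T+y,x_R+y)$. A *controller* chooses $u_k$ from the earlier scans, possibly at random. Motion limits are imposed only where stated.

A scan $Z$ is a finite subset of a bounded open region $\Xi$. It contains Poisson clutter of density $\lambda>0$ and, independently, at most one target measurement, with sub-probability density $f(z|x,u)$. Below, $c$ and $C$ are positive constants that depend only on $f,\Xi,\lambda,q$ and on any subscripts shown. Balls $B(y,r)$ are closed.

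**Assumption 1 (regularity):** We have $f(z|x+y,u+y)=f(z|x,u)$ and $\sup_{x,u}\int_\Xi f\,dz<1$. The function $f$ is twice continuously differentiable in $(x,u)$, and it is bounded together with these derivatives.

In particular, subtracting a free motion $F_ty$ from the target and both platforms leaves the problem unchanged. We call this a change of frame.

Let $\mathsf P_0$ be the law of a clutter-only scan, with expectation $\mathrm E_0$. The law $\mathsf P_{x,u}$ of a scan has density

$$L_{x,u}(Z)=1-\int_\Xi f(z|x,u)\,dz+\frac1\lambda\sum_{z\in Z}f(z|x,u)$$

with respect to $\mathsf P_0$. If $N$ is the number of points in $Z$, then

$$L\ge c,\qquad L+|\nabla L|+|\nabla^2L|\le C(1+N). \tag{2}$$

The Fisher information matrix of a scan is $\mathbf J(x,u)=\mathrm E_0[\nabla_xL\,\nabla_xL^{\mathsf T}/L]$.

**Assumption 2 (path loss):** $f(z|x,u)\le C(1+|p-p_R|)^{-2}$.

**Assumption 3 (observability):** There is a finite set $\mathcal U_0$ of geometries such that $\sum_{u\in\mathcal U_0}\mathbf J(0,u)$ is positive definite and, for every $\delta>0$,

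$$\inf_{|x|\ge\delta}\ \max_{u\in\mathcal U_0}\|f(\cdot|x,u)-f(\cdot|0,u)\|_1>0 .$$

The main example is the TMU model of [1]:

$$f=P_d\,\mathcal N(z;\mathbf h,\mathbf R_0/\Psi),\qquad P_d=P_{FA}^{1/(1+\Psi)},\qquad \Psi=\frac{\vartheta_0^4}{(R_TR_R)^2}, \tag{3}$$

with $\mathbf R_0$ positive definite and $0<P_{FA}<1$. We regularize it in two ways. The platforms fly at height $r_0>0$, so that $R_i=(|p-p_i|^2+r_0^2)^{1/2}$ for $i=T,R$. Relative velocities saturate through $\operatorname{sat}(v)=v/\sqrt{1+|v|^2/v_0^2}$, where $v_0$ may be arbitrarily large. The bistatic range, range rate and arrival angle are

$$\mathbf h=\Big(R_T+R_R,\ \sum_{i=T,R}\frac{(p-p_i)^{\mathsf T}\operatorname{sat}(v-v_i)}{R_i},\ \arccos\frac{e_1^{\mathsf T}(p-p_R)}{R_R}\Big).$$

Appendix A verifies the three assumptions for this model.

### B. Information about a set of competing states

For a probability law $\nu$ on target states, define

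$$\Gamma_{\nu,u}(Z)=\exp\!\int\ln L_{x,u}(Z)\,\nu(dx),\qquad H_u(\nu)=-\ln\mathrm E_0\Gamma_{\nu,u},\qquad \mathcal H(\nu)=\sup_uH_u(\nu). \tag{4}$$

The expectation $\mathrm E_0\Gamma_{\nu,u}$ is the Hellinger transform of the scan. Let $\mathsf Q_{\nu,u}$ be the scan law with density $e^{H_u(\nu)}\Gamma_{\nu,u}$. The function $\mathcal H$ is nonnegative, bounded and translation invariant.

We write $D(\mu\|\omega)=\int\ln(d\mu/d\omega)\,d\mu$ for relative entropy, also when $\omega$ is not normalized. The distance $W(\nu,\nu')$ is the infimum of $\mathrm E\min(1,|X-X'|)$ over couplings. It metrizes weak convergence. We use two measures of concentration:

$$m_r(\nu)=\sup_y\nu(B(y,r)),\qquad \|\nu\|^2=\iint e^{-|x-x'|^2}\nu(dx)\,\nu(dx').$$

They satisfy $e^{-4r^2}m_r(\nu)^2\le\|\nu\|^2\le Cm_1(\nu)$. The second is a Hilbert norm on signed measures. On the laws supported in a fixed ball, this norm is uniformly equivalent to $W$, by compactness.

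**Lemma 1.**

(a) $H_u(\nu)=\min_{\mathsf Q}\int D(\mathsf Q\|\mathsf P_{x,u})\,\nu(dx)$, with minimizer $\mathsf Q_{\nu,u}$.

(b) $|\Gamma_{\nu,u}-\Gamma_{\nu',u'}|\le C(1+N)^2\,(W(\nu,\nu')+|u-u'|)$. The functions $H_u(\nu)$, $\mathcal H(\nu)$ and $x\mapsto D(\mathsf Q_{\nu,u}\|\mathsf P_{x,u})$ are $C$-Lipschitz.

(c) $D(\mathsf P_0\|\mathsf P_{x,u})\le C(1+|p-p_R|)^{-4}$.

(d) For every $r>0$, $\mathcal H(\nu)\ge c_r\,m_r(\nu)\,(1-m_r(\nu))$.

The proof is in Appendix A. By (a), $\mathcal H(\nu)$ is the least cost per scan of producing measurements that do not reveal which state drawn from $\nu$ is true, against the best geometry. By (d), this cost is small only if $\nu$ is nearly a point or is widely dispersed.

## III. Optimal track lifetime and MSE

### A. The optimized PCRLB and the escape exponent

Let $\mathcal J$ be the closed convex hull of the matrices $\mathbf J(0,u)$. For a measurable schedule $J_s\in\mathcal J$, consider

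$$\dot\Sigma=\mathbf A\Sigma+\Sigma\mathbf A^{\mathsf T}+\mathbf Q-\Sigma J_s\Sigma,\qquad \mathbf A=\begin{bmatrix}0&I\\0&0\end{bmatrix},\quad \mathbf Q=\begin{bmatrix}0&0\\0&qI\end{bmatrix}. \tag{5}$$

With $\Sigma_0=0$ and $\operatorname{tr}_p$ the trace of the position block, set

$$\mathcal B=\lim_{S\to\infty}\ \inf_{J}\ \operatorname{tr}_p\Sigma_S .$$

The infimum increases with $S$ by Riccati comparison. We have $0<\mathcal B<\infty$ because $\mathcal J$ is bounded and contains a positive definite matrix. We call $\mathcal B/n$ the optimized PCRLB.

**Remark 1:** The matrix $\mathbf J$ contains the derivatives of both $P_d$ and the covariance, as advocated in [1]. It also contains the information in the number of returns, which is absent when the likelihood is conditioned on that number.

A *plan* from a law $\mu$ consists of:

- a random state path $\gamma_t$, with $\gamma_0\sim\mu$, driven by a random acceleration $a_t$ of finite mean energy and no process noise;
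- finitely many random variables, called messages, released at deterministic times and arbitrarily correlated with the path;
- a bounded stopping time $\tau$ for the filtration $\mathcal G_t$ generated by the messages released up to and including time $t$.

Let $\nu_t$ be the conditional law of $\gamma_t$ given $\mathcal G_t$. It is right-continuous in $t$ and continuous between releases. The cost of the plan is

$$\mathcal C=\mathrm E\int_0^\tau\Big(\frac{|a_t|^2}{2q}+\mathcal H(\nu_t)\Big)dt. \tag{6}$$

The *escape exponent* is

$$\kappa=\lim_{\delta\downarrow0}\kappa_\delta,\qquad \kappa_\delta=\inf\{\mathcal C:\ \gamma_0=0,\ \mathrm E\|\nu_\tau\|^2\le\delta\}. \tag{7}$$

Thus $\kappa$ is the least cost of turning a known state into a dispersed one. The first term of (6) pays for an unusual maneuver. The second pays for misses and false returns that hide everything except the messages. Neither term involves $n$.

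Define $\bar D=\sup_{x,u}D(\mathsf P_0\|\mathsf P_{x,u})$ and $\mathcal A=\sup_u\int\sup_vD(\mathsf P_0\|\mathsf P_{(p,v),u})\,dp$. Both are finite by Lemma 1(c).

**Lemma 2.** We have

$$0<\kappa\le\sqrt{8\bar D}\,\Big(\frac{\mathcal A}{\pi q}\Big)^{1/4}. \tag{8}$$

Moreover, for every $\epsilon>0$ there is $\ell>2$ such that every plan from the point $0$ with $\Pr\{m_\ell(\nu_\tau)>3/4\}\le1/\ell$ costs at least $\kappa-\epsilon$.

The proof is in Appendix B. The last assertion says that a very wide ambiguity, even between only two tracks, costs almost as much as complete escape.

### B. Main results

**Theorem 1 (track lifetime).** Let Assumptions 1–3 hold and let $\epsilon>0$.

(i) There are finite constants $\bar r,\bar a$, independent of $n$, with the following property. For all large $n$, some controller with platform accelerations at most $\bar a$ and some causal estimator satisfy

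$$\Pr\Big\{\sup_{s\le t}|\hat x_s-x_s|>\bar r\Big\}\le(1+t)\,e^{-n(\kappa-\epsilon)}\qquad\text{for all }t\ge0 .$$

(ii) As $n\to\infty$, uniformly over all controllers and estimators,

$$\Pr\big\{|\hat p_{t_k}-p_{t_k}|>\sqrt{t_k}\ \text{ for all }t_k\ge e^{n(\kappa+\epsilon)}\big\}\to1 .$$

Let $\mathrm{MSE}_n^*(t)$ be the infimum of $\mathrm E|\hat p_t-p_t|^2$ over all controllers and causal estimators. They may depend on $n$ and $t$.

**Theorem 2 (optimal MSE).** Let Assumptions 1–3 hold. Fix $\theta>0$ and let $t=\lceil e^{n\theta}\rceil$. As $n\to\infty$,

$$\mathrm{MSE}_n^*(t)=\begin{cases}(\mathcal B+o(1))/n,&\theta<\kappa/4,\\[2pt] e^{n(4\theta-\kappa)+o(n)},&\kappa/4\le\theta\le\kappa,\\[2pt] (1-o(1))\,2qt^3/(3n),&\theta>\kappa.\end{cases} \tag{9}$$

The constant in the first line and the exponent in the second are attained within any $\epsilon>0$ under an acceleration bound independent of $n$.

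### C. Derivation of the converse

We first turn a plan into a change of measure whose cost is bounded for every controller.

**Lemma 3.** Let $\epsilon>0$ and let $n$ be large. For any deterministic controller and initial target state, let $\mathbb P$ be the law of the path and scans. There is a law $\mathbb Q$ with these properties.

(a) After time $n^2$, the target obeys (1) and the scans are pure clutter. These Brownian increments and scans are independent of each other and of the past.

(b) On $[0,n^2]$, $D(\mathbb Q\|\mathbb P)\le n(\kappa+\epsilon)$.

(c) If $\tilde{\mathbb Q}$ agrees with $\mathbb Q$ up to time $n^2$ and then follows the true model, then $D(\mathbb Q\|\tilde{\mathbb Q})\le C_\epsilon/n$.

*Proof.* Change frame so that the initial state is $0$. Fix $\zeta,\delta>0$ and $S\ge2$. Take a plan with $\mathcal C\le\kappa+\epsilon/5$ and $\mathrm E\|\nu_\tau\|^2\le\delta$. Continue its path with acceleration $\zeta\xi$ on $[\tau,\tau+1]$ and zero afterwards, where $\xi$ is an independent standard Gaussian vector in $\mathbb R^2$.

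Under $\mathbb Q$, the target is $\gamma_t+\tilde x_t$, where $\tilde x$ is an independent solution of (1). Scan $k$ is drawn from $\mathsf Q_{\nu_{t_k},u_k}$ if $t_k<\tau$, and from $\mathsf P_0$ otherwise. This gives (a).

The scans depend on the plan only through $\mathcal G_{t_k\wedge\tau}$. Given this $\sigma$-field, $u_k$ is therefore independent of the target path. By convexity, relative entropy is at most its average conditional on the plan and $\xi$. The chain rule splits this average into a path term and one term per scan.

By the Cameron–Martin formula, the path term is $n\,\mathrm E\int_0^\tau|a|^2/(2q)\,dt+n\zeta^2/q$. By Lemma 1(a),(b), a scan before $\tau$ contributes at most $\mathcal H(\nu_{t_k})+O(n^{-1/2})$ in conditional mean.

For the later scans, put $\varphi(y)=(1+|y|)^{-4}$ and

$$\phi(s)=\sup_y\int\varphi(p+sv-y)\,\nu_\tau(dp,dv).$$

By Lemma 1(c), a scan at time $\tau+s$ contributes at most $C\phi(s)$, since independent displacements cannot increase the supremum. For $s\ge1$ it also contributes at most $C/(\zeta s)^2$. Indeed, $\varphi$ is integrable, and the position contains the independent displacement $\zeta(s-\tfrac12)\xi$. Summing, and using bounded convergence for the Riemann sums, gives

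$$\frac1nD(\mathbb Q\|\mathbb P)\le\mathcal C+\frac{\zeta^2}{q}+\frac{C}{\zeta^2S}+C\,\mathrm E\int_0^S\phi(s)\,ds+o(1). \tag{10}$$

The right side does not depend on the controller.

Since $\varphi(y_1-y)\varphi(y_2-y)\le\varphi(y_1-y_2)$,

$$\int_0^S\phi(s)^2ds\le\iint g_S(x-x')\,\nu_\tau(dx)\,\nu_\tau(dx'),\qquad g_S(p,v)=\int_0^S\varphi(p+sv)\,ds .$$

The function $g_S$ is bounded and vanishes at infinity. Hence $g_S(x)\le\alpha+C_{\alpha,S}e^{-|x|^2}$ for every $\alpha>0$, and the last integral term in (10) tends to zero with $\delta$. Choosing $\zeta$, then $S$, then $\delta$ proves (b).

The relative entropy in (c) is the sum of the scan terms with $t_k>n^2$. Since $\tau$ is bounded, it is at most $C_\epsilon\sum_{t_k>n^2}t_k^{-2}\le C_\epsilon/n$. ∎

*Proof of Theorem 1(ii).* Condition on the controller's randomization, and divide time into blocks of length $n^2$. At the start of each block, condition on the whole past, including the target state, and apply Lemma 3.

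Let $\rho=d\mathbb Q/d\mathbb P$ on that block, $K=n(\kappa+2\epsilon)$ and $A=\{\rho\le e^K\}$. Since $\mathrm E_{\mathbb Q}\ln_+\rho\le n(\kappa+\epsilon)+1$, Markov's inequality gives $\mathbb Q(A)\ge c_\epsilon$.

Using an auxiliary coin, mark the block with probability $e^{-K}\rho\mathbf 1_A$. Given the past, a mark occurs with probability at least $c_\epsilon e^{-K}$. Thus the end $\varsigma$ of the first marked block satisfies

$$\Pr\{\varsigma>s\}\le(1-c_\epsilon e^{-K})^{\lfloor s/n^2\rfloor}. \tag{11}$$

Given the past and a mark, the block and its entire future have law $\tilde{\mathbb Q}(\cdot|A)$. By Lemma 3(c) and Pinsker's inequality, this is within $o(1)$ of $\mathbb Q(\cdot|A)$ in total variation.

Under the latter law, the Brownian increments after $\varsigma$ are independent of all scans and of the earlier path. The error at a time $t>\varsigma$ is then the sum of an $\mathcal N(0,\sigma^2(t-\varsigma)I)$ vector and an independent vector.

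Let $t^*=e^{n(\kappa+3\epsilon)}$. By (11), $\varsigma\le t^*/n$ with probability tending to one. Bounding the Gaussian density by its maximum, we get

$$\Pr\{|\hat p_{t_k}-p_{t_k}|\le\sqrt{t_k}\text{ for some }t_k\ge t^*\}\le o(1)+\sum_{t_k\ge t^*}\frac{Cn}{t_k^2}=o(1).$$

As $\epsilon$ is arbitrary, the claim follows. ∎

Among disks of a given radius, a centered isotropic Gaussian gives most mass to the centered one. The same argument therefore gives, for $s<t$ and $r>0$,

$$\Pr\{|\hat p_t-p_t|^2>r\,\sigma^2(t-s)\}\ge\big(e^{-r/2}-o(1)\big)\Pr\{\varsigma\le s\}. \tag{12}$$

## IV. Application of the escape exponent to radar trajectory control

### A. Control objective

Fix $0<\epsilon<\min(1,\kappa)/2$. Take $\ell$ from Lemma 2 and put $R=\ell+1$. Let $\chi(x)=\min\{1,(R-|x|)_+\}$, and define

$$g(\nu)=\Big(\sup_y\int\chi(x-y)\,\nu(dx)-\frac12\Big)_+,\qquad V(\mu)=\inf_{\text{plans from }\mu}\big\{\mathcal C+4\ell\kappa\,\mathrm E\,g(\nu_\tau)\big\}.$$

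The value $V(\mu)$ is the remaining cost of creating a wide ambiguity from $\mu$.

**Lemma 4.**

(a) $V$ is bounded, convex and translation invariant. It vanishes when $m_R(\mu)\le1/2$, and it is at least $\kappa-\epsilon$ at a point mass.

(b) If $\mu,\mu'$ can be coupled with $\mathrm E|X-X'|^2\le\alpha^2\le1$, then $|V(\mu)-V(\mu')|\le C_\epsilon\alpha$.

(c) If a path with acceleration $a$ has marginal laws $\mu_t$, then

$$V(\mu_0)\le\int_0^T\Big(\frac{\mathrm E|a_t|^2}{2q}+\mathcal H(\mu_t)\Big)dt+V(\mu_T).$$

(d) There is $\eta\in(0,1)$ such that $V(\mu)\ge\kappa-2\epsilon$ whenever $\mu$ is supported in a ball of radius $3R$ and $\mathcal H(\mu)<\eta$.

*Proof.* (a) Stopping immediately gives $V\le4\ell\kappa g$. For convexity, choose between two plans by a coin and release the coin as a message at time zero. Invariance follows by a change of frame. If a plan from a point has total cost at most $\kappa$, then $\mathrm Eg(\nu_\tau)\le1/(4\ell)$. Since $m_\ell>3/4$ implies $g>1/4$, Lemma 2 applies.

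(b) Take a nearly optimal plan from $\mu'$, with initial state $X'$. Add a path that starts at $X-X'$ and vanishes from time $1$ on, with size and acceleration at most $C|X-X'|$. Keep the messages and the stopping time. The energy changes by at most $C_\epsilon\alpha$, by Cauchy–Schwarz. So do the other terms, since $\mathcal H$ and $g$ are Lipschitz for $W$.

(c) Follow the given path without messages, and then attach a plan from $\mu_T$.

(d) For each $r>0$, $m_r$ is bounded below on such laws. By Lemma 1(d), small $\mathcal H(\mu)$ forces $m_r(\mu)$ close to one. Hence $\mu$ is close in mean square to a point mass, and (a), (b) apply. ∎

For a small $\beta>0$ and a finite measure $\omega$, set

$$U(\mu)=(1-\epsilon)V(\mu)+\beta\|\mu\|^2,\qquad \Phi(\omega)=\sup_\mu e^{-D(\mu\|\omega)-nU(\mu)}, \tag{13}$$

where $\mu$ ranges over probability laws. The potential $\Phi$ is translation invariant and increasing in $\omega$. It weighs how plausible a set of states is now against how cheaply that set could escape.

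### B. Control steps

By compactness and Lemma 1(b), there is a finite library $\mathcal U$ of geometries such that $\max_{u\in\mathcal U}H_u(\mu)\ge\mathcal H(\mu)-\beta$ for every law $\mu$ on $B(0,3R)$.

The controller works in cycles of a small fixed length $T<1$, rounded up to a multiple of $1/n$. Cycle $j$ starts with an unnormalized posterior $\omega_j$ supported in the gate $B(\hat x_j,3R)$. Initially $\hat x_0=0$ and $\omega_0$ is the unit mass at $0$.

- **Step 1:** Find the law $\mu_j^*$ that minimizes $G(\mu)=D(\mu\|\omega_j)+nU(\mu)$.
- **Step 2:** Choose $u^*\in\mathcal U+\hat x_j$ to maximize $H_u(\mu_j^*)$.
- **Step 3:** During the first $\beta T$ time units, move the platforms onto the free trajectory $F_su^*$, where $s$ is time within the cycle. Coast for the rest of the cycle.
- **Step 4:** Propagate $\omega_j$ by (1) and multiply by $L_{x,u_k}(Z_k)$ at each scan, without normalizing. Call the result $\omega_j^+$.
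- **Step 5:** Choose $\hat x_{j+1}$ to maximize $\omega_j^+(B(y,R))$ over $y$. Restrict $\omega_j^+$ to $B(\hat x_{j+1},3R)$ to obtain $\omega_{j+1}$.

The objective in Step 1 is strictly convex on a compact set of laws and jointly lower semicontinuous in $(\mu,\omega_j)$. Its minimizer therefore exists, is unique and is measurable. Other ties are broken lexicographically. The estimate during the cycle is $F_s\hat x_j$.

### C. Probability of track loss

We analyze this recursion when its input is pure clutter, and still write $\mathrm E_0$ for expectation. Let $|\omega|$ denote total mass. By the likelihood ratio identity, $\mathrm E_0|\omega_j|$ is the true probability that the target lies in each of the gates $0,\dots,j$. Hence

$$\Pr\{\text{gate }j+1\text{ is the first to miss the target}\}=\mathrm E_0\big[|\omega_j^+|-|\omega_{j+1}|\big]. \tag{14}$$

**Lemma 5.** The discarded mass satisfies $|\omega_j^+|-|\omega_{j+1}|\le e^{n\beta}\Phi(\omega_j^+)$.

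*Proof.* Let $r>0$ be the discarded mass and let $r'=\omega_j^+(B(\hat x_{j+1},R))$. Let $\mu_{\rm out}$ and $\mu_{\rm in}$ be the corresponding normalized restrictions of $\omega_j^+$.

If $r'<r/2$, take $\mu=\mu_{\rm out}$. Then $m_R(\mu)\le1/2$ by the choice of $\hat x_{j+1}$, and $D(\mu\|\omega_j^+)=-\ln r$.

Otherwise take $\mu=(\mu_{\rm in}+\mu_{\rm out})/2$. No ball of radius $R$ carries mass from both parts, so again $m_R(\mu)\le1/2$. Also $D(\mu\|\omega_j^+)=-\frac12\ln(4rr')\le-\ln r$.

In both cases $U(\mu)\le\beta$ by Lemma 4(a), and (13) gives the claim. ∎

The next lemma is the central estimate. It shows that the single geometry chosen in Step 2 controls all possible escapes at once.

**Lemma 6.** There is a constant $C_0$ with the following property. Take $\beta$ small, then $T$ small, then $n$ large. There is a random variable $Y_j$ such that $\Phi(\omega_j^+)\le\Phi(\omega_j)Y_j$ and

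$$\mathrm E_0[Y_j\mid\text{earlier cycles}]\le2\exp\big\{nT\,[C_0\beta-\epsilon\mathcal H(\mu_j^*)]\big\}. \tag{15}$$

*Proof.* Change frame and time origin so that the cycle is $[0,T]$ and $\hat x_j=0$. Drop the index $j$ and fix the scans of the cycle.

Let $\Pi$ be the path measure obtained by starting (1) from $\omega$ and weighting by the scan likelihoods. Its terminal marginal is $\omega^+$. For any law $\mu'$ with $D(\mu'\|\omega^+)<\infty$, define the path law $\mathbb M=(d\mu'/d\omega^+)(x_T)\,\Pi$. Denote its marginals by $\mu_t$, so that $\mu_T=\mu'$.

We use Föllmer's theorem [19], [20]: a law with finite entropy relative to a Brownian motion with the same initial law is that of a Brownian motion with an adapted drift, and the entropy is half the mean energy of the drift. Thus, under $\mathbb M$, the velocity has a drift $a_t$ and the same noise intensity as in (1). The chain rule gives

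$$D(\mu'\|\omega^+)=D(\mu_0\|\omega)+n\mathcal E-\sum_k\ln\Gamma_{\mu_{t_k},u_k}(Z_k),\qquad \mathcal E=\mathrm E_{\mathbb M}\int_0^T\frac{|a_t|^2}{2q}\,dt. \tag{16}$$

The path driven by $a$ alone differs from $x$ by $O(n^{-1/2})$ in root mean square. Lemma 4(b),(c) therefore gives

$$V(\mu_0)\le\mathcal E+\int_0^T\mathcal H(\mu_t)\,dt+V(\mu')+o(1).$$

Here and below, $o(1)$ is uniform in $\omega$, $\mu'$ and the scans. For the difference $\Delta$ of two independent copies of that path, $|\frac{d}{dt}e^{-|\Delta|^2}|\le C(1+|a|^2+|a'|^2)$. Hence $\|\mu_0\|^2\le\|\mu'\|^2+C(T+\mathcal E)+o(1)$. For small $\beta$ and large $n$, these two bounds yield

$$U(\mu_0)\le U(\mu')+\Big(1-\frac\epsilon2\Big)\mathcal E+(1-\epsilon)\int_0^T\mathcal H(\mu_t)\,dt+C\beta T. \tag{17}$$

Next compare the minimizer $\mu^*$ with $(\mu_0+\mu^*)/2$. Convexity and the parallelogram identity give

$$G(\mu_0)\ge G(\mu^*)+\tfrac12n\beta\|\mu_0-\mu^*\|^2. \tag{18}$$

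Put $\Lambda=\frac\beta2\|\mu_0-\mu^*\|^2+\frac\epsilon2\mathcal E$. Since $\Phi(\omega)=e^{-G(\mu^*)}$, equations (16)–(18) imply

$$\frac{e^{-D(\mu'\|\omega^+)-nU(\mu')}}{\Phi(\omega)}\le\exp\Big\{n\Big[-\Lambda+(1-\epsilon)\int_0^T\mathcal H(\mu_t)\,dt+C\beta T\Big]\Big\}\prod_k\Gamma_{\mu_{t_k},u_k}(Z_k). \tag{19}$$

Suppose first that $\Lambda\le\sqrt T$. Then $\|\mu_0-\mu^*\|^2\le2\sqrt T/\beta$, and both laws are supported in the gate. Also $W(\mu_t,\mu_0)\le3RT+C\sqrt{T\mathcal E}+o(1)$. For small $T$ it follows that $W(\mu_t,\mu^*)\le\beta$ throughout the cycle. By Lemma 1(b), the right side of (19) is at most

$$Y'=e^{nT[(1-\epsilon)\mathcal H(\mu^*)+C\beta]}\prod_k\big[\Gamma_{\mu^*,u_k}(Z_k)+C\beta(1+N_k)^2\big].$$

If instead $\Lambda>\sqrt T$, then by (2) it is at most

$$Y''=e^{CnT-n\sqrt T}\prod_kC(1+N_k).$$

Neither bound depends on $\mu'$, so we may take $Y=Y'+Y''$.

The geometries are fixed at the start of the cycle, so its $nT$ factors are conditionally independent. Factor $k$ of $Y'$ has mean at most $\exp\{-H_{u_k}(\mu^*)+C\beta\}$. We always have $H_{u_k}\ge0$. On at least $(1-\beta)nT$ coasting scans, $|u_k-u^*|\le\beta$ if $T$ is small, and then $H_{u_k}(\mu^*)\ge\mathcal H(\mu^*)-C\beta$. Consequently

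$$\mathrm E_0Y'\le e^{nT[C_0\beta-\epsilon\mathcal H(\mu^*)]}.$$

Finally $\mathrm E_0Y''\le e^{CnT-n\sqrt T}$, which is smaller than this bound for small $T$. ∎

*Proof of Theorem 1(i).* Take $\beta\le\epsilon$ small enough that $C_0\beta\le\epsilon\eta/2$. Put

$$b=\exp\{n\epsilon-n(1-\epsilon)(\kappa-2\epsilon)\}.$$

If $\mathcal H(\mu_j^*)\ge\eta$, the bound in (15) is at most $1/2$ for large $n$. Otherwise it is at most $e^{n\epsilon}$. In that case Lemma 4(d) and $D(\mu_j^*\|\omega_j)\ge-\ln|\omega_j|$ give $\Phi(\omega_j)\le|\omega_j|\,be^{-n\epsilon}$. Since $\mathrm E_0|\omega_j|\le1$,

$$\mathrm E_0\Phi(\omega_{j+1})\le\mathrm E_0[\Phi(\omega_j)Y_j]\le\tfrac12\mathrm E_0\Phi(\omega_j)+b .$$

We have $\Phi(\omega_0)\le b$, so $\mathrm E_0[\Phi(\omega_j)Y_j]\le2b$ for every $j$. By (14) and Lemma 5, each gate is the first to miss with probability at most $2be^{n\epsilon}$.

Within one cycle, the target departs from free motion by more than $1$ with probability at most $Ce^{-cn/T}$. This is at most $b$ if $T$ is small.

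Until a gate miss or such a departure occurs, the estimation error is at most $\bar r=6R+1$, and $|\hat x_{j+1}-F_T\hat x_j|\le9R+1$. Step 3 then corrects a bounded state difference in time $\beta T$. This needs an acceleration bounded by some $\bar a$ independent of $n$. If a larger acceleration is ever requested, let the platforms coast from then on.

A union bound over at most $1+t/T$ cycles, followed by a renaming of $\epsilon$, completes the proof. ∎

### D. Proof of Theorem 2

Suppose $\theta>\kappa$. Apply (12) with $s=t/n$ and small $\epsilon$. By (11), $\Pr\{\varsigma\le s\}\to1$. Integration over $r$ and Fatou's lemma give $\mathrm{MSE}_n^*(t)\ge(2-o(1))\sigma^2(t)$. The estimate $\hat p_t=0$ attains $2\sigma^2(t)$.

Suppose $\kappa/4\le\theta\le\kappa$. Equations (11) and (12), with $s=t/2$ and $r=1$, give

$$\mathrm{MSE}_n^*(t)\ge c_\epsilon\,n^{-3}\,t^4e^{-n(\kappa+2\epsilon)}.$$

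For the upper bound, use Theorem 1(i) and project the position estimate onto the disk of radius $nt^{3/2}$ about the origin. The event that the target is outside this disk contributes $o(1/n)$, by the Gaussian tail bound. Track loss contributes at most

$$4n^2t^3(1+t)\,e^{-n(\kappa-\epsilon)}. \tag{20}$$

The remaining contribution is at most $\bar r^2$. Letting $\epsilon\to0$ proves the second line of (9).

If $\theta<\kappa/4$, then (20) is $o(1/n)$ for small $\epsilon$. Appendix C shows that a final stage of fixed duration reduces the remaining contribution to $(\mathcal B+\epsilon)/n$, and that $\mathcal B$ cannot be improved. ∎

## V. Discussion

The factor $1/4$ in (9) has a simple origin. Before the lifetime is reached, the best loss probability by time $t$ is about $te^{-n\kappa}$. A lost target has squared error of order $t^3$, up to powers of $n$. For $\kappa/4<\theta<\kappa$, almost every run of a good controller is still in track, but rare lost runs dominate the MSE.

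The two limits depend on different properties of the radar. The constant $\mathcal B$ uses the Fisher information at the best geometries. The exponent $\kappa$ uses the ability to examine many separated states at once. Bound (8) limits it in terms of the peak detectability $\bar D$ and the effective coverage area $\mathcal A$ alone.

The lower bounds apply under any motion constraint, including the stationary transmitter and speed-limited receiver simulated in [1]. Attainability requires both platforms to follow the target, and the acceleration bound may grow as $\epsilon\to0$. The results are asymptotic, and we do not claim that Step 1 can be computed efficiently.

## VI. Conclusion

Under Assumptions 1–3, with both platforms steerable and in the small-noise limit, two constants describe optimal tracking in clutter with geometry-dependent TMU. The optimized PCRLB gives the attainable MSE before the horizon $e^{n\kappa/4}$. The escape exponent $\kappa$ gives the later growth of the MSE and the lifetime of the track. Steering against the most dangerous ambiguity in the posterior approaches this lifetime exponent, and no controller exceeds it.

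## Appendix A
## Verification of the assumptions and proof of Lemma 1

*The model (3).* The signal-to-noise ratio $\Psi$ is bounded, so $\sup P_d<1$. The first two derivatives of $\ln\Psi$ and $\mathbf h$ are bounded. Each of the first two derivatives of $f$ is therefore $f$ times a polynomial in $\sqrt\Psi(z-\mathbf h)$ with bounded coefficients. This gives Assumption 1. Assumption 2 follows from $f\le C\Psi^{3/2}\le CR_R^{-3}$.

For Assumption 3, place both platforms at rest above one of the four points $\pm e_1,\pm e_2$. Suppose the four $L^1$ differences tend to zero along a sequence $x_i=(p_i,v_i)$. Path loss keeps $p_i$ bounded, so along a subsequence $p_i\to p$ and $\operatorname{sat}(v_i)\to v'$. Positive multiples of Gaussian densities that agree on an open set have equal means. The ranges then force $p=0$, and the range rates force $v'=0$. Thus $x_i\to0$ along the subsequence, which proves the separation condition.

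If a vector $y$ lies in the kernel of all four information matrices, then $y^{\mathsf T}\nabla_xf=0$ on $\Xi$ for each geometry. The polynomial $y^{\mathsf T}\nabla_x\ln f$ in $z-\mathbf h$ then vanishes. Its linear part shows that the derivative of $\mathbf h$ along $y$ is zero. The ranges and range rates again give $y=0$.

*Proof of Lemma 1.* Part (a) follows from the identity

$$\int D(\mathsf Q\|\mathsf P_{x,u})\,\nu(dx)=D(\mathsf Q\|\mathsf Q_{\nu,u})+H_u(\nu).$$

For (b), by (2) both $|\ln L|$ and its Lipschitz constant are at most $C(1+N)$, and $c\le\Gamma\le C(1+N)$. All moments of $N$ under $\mathsf P_0$ are finite, and the claims follow.

For (c), use $-\ln L\le-(L-1)+C(L-1)^2$, together with $\mathrm E_0L=1$ and $\mathrm E_0(L-1)^2=\lambda^{-1}\int_\Xi f^2$.

For (d), write $d_u(x,x')$ for the total variation distance between $\mathsf P_{x,u}$ and $\mathsf P_{x',u}$. Part (a), Pinsker's inequality and the triangle inequality give

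$$H_u(\nu)\ge\frac12\iint d_u(x,x')^2\,\nu(dx)\,\nu(dx'). \tag{A-1}$$

If $N_A$ counts the points in $A\subset\Xi$, then $\int_A(f-f')=\mathrm E_0[(L-L')N_A]$, where primes refer to $x'$. Cauchy–Schwarz gives $\|f-f'\|_1\le C\sqrt{d_u(x,x')}$.

By Assumption 3 and (2), there is therefore $r'>0$ such that $\max_{u\in\mathcal U_0}d_u(x,x')\ge c_r$ whenever $|x|\le r'$ and $|x'|>r$. Sum (A-1) over $\mathcal U_0+y$ to get

$$\mathcal H(\nu)\ge c_r\,\nu(B(y,r'))\,(1-m_r(\nu)).$$

Take the supremum over $y$. Covering a ball of radius $r$ by balls of radius $r'$ gives $m_{r'}\ge c_rm_r$, which proves (d). ∎

## Appendix B
## Proof of Lemma 2

*Upper bound.* Use no messages. Apply acceleration $\alpha\xi$ on $[0,S]$ and zero afterwards, with $\xi$ standard Gaussian. For $t\ge S$ the position is $\alpha S(t-S/2)\xi$, so $\|\nu_t\|\to0$. Taking $\mathsf Q=\mathsf P_0$ in Lemma 1(a) bounds $\mathcal H(\nu_t)$ by $\bar D$, and also by $\mathcal A$ times the maximum position density. The cost up to any time is thus at most

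$$\frac{\alpha^2S}{q}+\bar DS+\frac{\mathcal A}{\pi\alpha^2S^3}.$$

Minimizing over $\alpha$ and $S$ gives the upper bound in (8).

*An inequality for stopped plans.* Take any plan from $0$ and any $\delta>0$. Put

$$\tau'=\tau\wedge\inf\{t:\|\nu_t\|^2<\delta\}.$$

If $\tau'<\tau$, then $\|\nu_{\tau'}\|^2\le\delta$ by right-continuity. Before $\tau'$ we have $m_1(\nu_t)\ge c\delta$, so Lemma 1(d) gives $1-m_1(\nu_t)\le C_\delta\mathcal H(\nu_t)$.

Let $(\gamma',a')$ be a conditionally independent copy of $(\gamma,a)$ given $\mathcal G_{\tau'}$, and put $\Delta=\gamma-\gamma'$. On $\{t<\tau'\}$, both $\gamma_t$ and $\gamma_t'$ have conditional law $\nu_t$ given $\mathcal G_t$. On this event,

$$\Pr\{|\Delta_t|>2\mid\mathcal G_t\}\le2(1-m_1(\nu_t))\le C_\delta\mathcal H(\nu_t).$$

Since $|\dot\Delta|\le|\Delta|+|a-a'|$, for almost every $t$ we have

$$\frac d{dt}\ln_+\frac{|\Delta_t|}2\le2\cdot\mathbf 1\{|\Delta_t|>2\}+\frac{|a_t-a_t'|^2}{16}.$$

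Integrate up to $\tau'$ and take expectations. Conditional independence gives $\Pr\{|\Delta_{\tau'}|>\ell\mid\mathcal G_{\tau'}\}\ge1-m_\ell(\nu_{\tau'})$. Therefore, for $\ell>2$,

$$\ln(\ell/2)\ \mathrm E[1-m_\ell(\nu_{\tau'})]\le C_\delta\,\mathcal C. \tag{B-1}$$

The constant does not depend on the duration of the plan.

*Positivity.* Choose $\delta$ so that $\|\nu\|^2\le\delta$ implies $m_4(\nu)\le1/2$. If $\mathrm E\|\nu_\tau\|^2\le\delta/2$, then $\|\nu_{\tau'}\|^2\le\delta$ with probability at least $1/2$. By (B-1), $\mathcal C\ge\ln2/(4C_\delta)$. Hence $\kappa>0$.

*Wide ambiguity.* Choose $\delta$ with $\kappa_{2\delta}\ge\kappa-\epsilon$. Consider a plan as in the last assertion of the lemma. We may assume $\mathcal C\le\kappa$. By (B-1),

$$\Pr\{\tau'=\tau\}\le\frac1\ell+\frac{4C_\delta\kappa}{\ln(\ell/2)},$$

which is at most $\delta$ for large $\ell$. Then $\mathrm E\|\nu_{\tau'}\|^2\le2\delta$. The plan stopped at $\tau'$ already costs at least $\kappa_{2\delta}\ge\kappa-\epsilon$. ∎

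## Appendix C
## Derivation of the constant $\mathcal B$

The local arguments here follow familiar lines. See [2], [5] for the bound and [21] for efficient tracking with scores.

*Lower bound.* Fix an integer $S$, and reveal to the tracker the whole history up to time $t-S$, including the target state. Given the target path, the scores of successive scans are martingale differences, because $u_k$ depends only on earlier scans and independent randomization.

The data information matrix for the last $nS$ states is therefore block diagonal, with blocks $\mathrm E\,\mathbf J(x_{t_k},u_k)\in\mathcal J$. The Bayesian Cramér-Rao inequality bounds the error matrix below by the Kalman covariance recursion with these blocks as measurement information [2].

After multiplication by $n$, one step of that recursion is an Euler step of (5), of length $1/n$, with remainder $O(n^{-2})$ uniformly over schedules. Hence

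$$n\,\mathrm{MSE}_n^*(t)\ge\inf_J\operatorname{tr}_p\Sigma_S-o(1).$$

Let $n\to\infty$ and then $S\to\infty$.

*Upper bound.* Run the controller of Section IV until time $t-S-s_0$, where $s_0$ is a small constant. Project the final estimate as in Section IV-D. By (20), it suffices to treat the case in which the state $x$ at this time lies in $B=B(0,\bar r)$, in the frame of the estimate.

*1) Preliminary estimate.* There are finitely many geometries $u^i$ and statistics $\psi_i(Z)=O(1+N)$ whose mean map $M(x)=(\mathrm E_{x,u^i}\psi_i)_i$ satisfies

$$|M(x)-M(x')|\ge c_{\bar r}|x-x'|\qquad\text{on }B. \tag{C-1}$$

Near a diagonal pair $(y,y)$, use the scores at $y$ for the geometries $\mathcal U_0+y$. Their mean map has injective derivative at $y$, by Assumption 3. Near an off-diagonal pair, the same assumption supplies a geometry and a count $N_A$ with different means. Compactness of $B\times B$ gives (C-1).

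During the interval of length $s_0$, visit these geometries in turn. Coast from each for a fixed positive time and average its statistic. For a freely moving target, the resulting mean map differs from $M$ by $O(s_0)$ in $C^1(B)$. It therefore satisfies (C-1) with half the constant when $s_0$ is small.

Process noise and sampling perturb the averages by $O(n^{-1/2})$ in $L^4$. The minimum-distance estimate in $B$ thus has error $O(n^{-1/2})$ in $L^4$. Reserve the end of the interval for moving the platforms to the start of the next stage.

*2) Filtering with scores.* Work in the frame of the preliminary estimate, and let $s\in[0,S]$ denote time in the last stage. Then $\mathrm E|x_s|^4=O(n^{-2})$ and $n\,\mathrm E x_0x_0^{\mathsf T}\preceq c_0I$, where $c_0$ does not depend on $S$.

Fly a deterministic relative trajectory $u_s$. Put $J_s=\mathbf J(0,u_s)$, and let $\Sigma_s$ solve (5) from $c_0I$. Below, the index $k$ denotes evaluation at scan $k$. Given the path, the scores $y_k=\nabla_x\ln L_{0,u_k}(Z_k)$ are independent. By (2), they have mean $J_kx_k+O(|x_k|^2)$ and covariance $J_k+O(|x_k|)$. Use the filter

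$$\hat x_k=F_{1/n}\hat x_{k-1}+n^{-1}\Sigma_k\,(y_k-J_kF_{1/n}\hat x_{k-1}),\qquad \hat x_0=0 .$$

The quadratic terms in the means contribute $O(1/n)$ to the error in $L^2$. Without them, $n$ times the error matrix converges to the solution $X$ of

$$\dot X=(\mathbf A-\Sigma J)X+X(\mathbf A-\Sigma J)^{\mathsf T}+\mathbf Q+\Sigma J\Sigma,$$

up to $o(1)$, with $X_0\preceq c_0I$. The matrix $\Sigma$ solves the same linear equation, so $X\preceq\Sigma$. The final position MSE is at most $(\operatorname{tr}_p\Sigma_S+o(1))/n$.

*3) Choice of trajectory.* Take a schedule within $\epsilon$ of optimal for horizon $S$ and zero initial covariance. Replace it by $(1-\epsilon)J_s+\epsilon J^\circ$, where $J^\circ\in\mathcal J$ is positive definite. By comparison, the solution of (5) from zero grows by a factor of at most $1/(1-\epsilon)$.

The system is now uniformly observable and controllable. Under these conditions, any two Riccati solutions approach each other exponentially, with constants determined by the initial values and the uniform bounds [22]. For large $S$, starting from $c_0I$ therefore adds at most $\epsilon$ to $\operatorname{tr}_p\Sigma_S$, uniformly over such schedules.

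Finally, every $\mathcal J$-valued schedule is a weak-* limit of schedules $\mathbf J(0,u_s)$ along trajectories that each have bounded acceleration. To see this, approximate it by piecewise constant finite convex combinations. Then alternate short coasts from the corresponding geometries, with still shorter transfers between them.

The solutions of (5) are bounded and equicontinuous on $[0,S]$, and the equation is affine in $J$. They therefore converge under this approximation. One such trajectory, independent of $n$, gives

$$\operatorname{tr}_p\Sigma_S\le\frac{\mathcal B+\epsilon}{1-\epsilon}+2\epsilon .$$

Letting $\epsilon\to0$ proves the first line of (9). ∎
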